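\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\data}{\mathcal{D}}
\newcommand{\wt}{\widetilde}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{Shared priors in Bayesian data fusion:\\ a one-inequality proof of monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Data fusion merges the estimates of separate agents into one. If the agents start from the same prior and the fusion node multiplies their posteriors, that prior is counted once per agent. Wu, Imbiriba, Elvira and Closas proved that, for a fixed dataset, the Kullback--Leibler and $\chi^2$ divergences between the exact posterior and this product cannot decrease as the number of agents grows. Their proof treats the two divergences in turn and uses the H\"older, Jensen and Cauchy--Schwarz inequalities. In this paper, we prove the theorem by integrating a single pointwise inequality. The argument takes a few lines, adds no hypothesis, allows infinite values, and covers every $f$-divergence at once. We also give a precise form of the companion result on non-informative priors, and illustrate both results with closed-form examples.
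\end{abstract}

\section{Introduction and related works}

In distributed data fusion, several agents collect data about a common unknown and exchange estimates in place of raw observations. The problem arises in sensor networks, robot teams and federated learning. In its Bayesian form the estimates are probability densities, and the rules for combining them are surveyed in \cite{koliander}.

A recurring difficulty is that information common to the agents gets counted several times. The product of experts \cite{deisenroth} multiplies the local posteriors, so it contains one copy of the prior for each agent. The Bayesian committee machine \cite{tresp} divides the surplus copies out, and the same correction was recently applied to robot teams in \cite{wu26}. Wu, Imbiriba, Elvira and Closas \cite{wu} studied the cost of omitting it. Their main result \cite[Theorem~2]{wu} says that, for arbitrary distributions, this cost is nondecreasing in the number $M$ of agents, both in Kullback--Leibler (KL) and in $\chi^2$ divergence. They express each divergence through posterior moments of the prior density, and use H\"older's inequality to show that the moments are log-convex in $M$. Convexity reduces every increment to the first one, whose sign comes from Jensen's inequality for KL and from the Cauchy--Schwarz inequality for $\chi^2$.

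We know of no other proof written for this theorem, but arguments from neighboring fields can be adapted to it. The closest concern geometric means of densities. Heskes \cite{heskes} bounded the KL error of a logarithmic opinion pool. Korba and Portier \cite[Lemmas~1 and~2]{korba} showed that geometric averaging with a target contracts the KL divergence from that target, since the normalizing constant is at most one. Aufort, Pudlo and Burgarella \cite[Proposition~3]{aufort} obtained monotonicity along the same path by differentiation. Each of these yields the KL half of the theorem.

A second connection is to the convex order. Marshall, Olkin and Proschan \cite{mop} showed that the normalized powers of a positive vector increase in the majorization order. General distributions with equal means can be compared by the cut criterion of Karlin and Novikoff \cite{karlin} and Ohlin \cite{ohlin}, and normalized families that increase in the convex order are studied in \cite{peacocks}. Our proof borrows the central idea of that literature: compare two variables of equal mean at the point where they cross, using a tangent line at that point. We claim neither this idea nor the convex ordering of normalized powers as new.

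Our contribution is to show that, in the fusion problem, this idea reduces the whole theorem to one pointwise inequality. The ratios of the fused densities to the exact posterior, for $M$ and $M+1$ agents, have the form $cu^{M-1}$ and $cu^M$ with the \emph{same} constant $c$. The crossing point is therefore explicit, and the theorem follows because $u^{M-1}$ lies between $1$ and $u^M$. No result from the works above is invoked.

Section~\ref{sec:fusion} recalls the two fusion rules, and Section~\ref{sec:gauss} specializes them to Gaussian models. Section~\ref{sec:analysis} states the theorems and compares our proof with the earlier arguments. Examples are given in Section~\ref{sec:examples} and conclusions in Section~\ref{sec:conclusions}. The proof of the main theorem is in Appendix~\ref{ap:M}.

\section{Bayesian data fusion schemes}\label{sec:fusion}

We use the setting and the names of the fusion rules from \cite{wu}. An unknown $\btheta\in\Theta$ has prior density $p(\btheta)$ with respect to a fixed measure $d\btheta$, such as Lebesgue measure on $\mathbb{R}^d$ or counting measure on a set of classes. A fixed dataset $\data$ consists of observations that are independent given $\btheta$. It is split into disjoint parts $\data_1,\dots,\data_M$, and agent $m$ computes $p(\btheta|\data_m)\propto p(\data_m|\btheta)p(\btheta)$. The global likelihood
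\begin{equation}
\ell(\btheta)=p(\data|\btheta)=\prod_{m=1}^M p(\data_m|\btheta)
\end{equation}
depends neither on $M$ nor on the split. We write $Z_M=\int \ell(\btheta)p^M(\btheta)\,d\btheta$.

\noindent\textbf{CIL fusion rule.}
The rule of \emph{conditionally independent likelihoods} divides the product of the local posteriors by $p^{M-1}(\btheta)$. After normalization, it returns the exact posterior
\begin{equation}\label{eq:CIL}
p(\btheta|\data)=\frac{\ell(\btheta)\,p(\btheta)}{Z_1}.
\end{equation}

\noindent\textbf{CIP fusion rule.}
The rule of \emph{conditionally independent posteriors} normalizes the product as it stands, which gives
\begin{equation}\label{eq:CIP}
\wt p_M(\btheta|\data)=\frac{\ell(\btheta)\,p^M(\btheta)}{Z_M}.
\end{equation}

Whenever we speak of one of these densities, we take it to exist, so its normalizing constant is positive and finite. All of them are positive on $S=\{\btheta:\ell(\btheta)p(\btheta)>0\}$ and vanish elsewhere. Let $\E$ denote expectation under $p(\btheta|\data)$. On $S$, the ratio of CIP to CIL satisfies
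\begin{equation}\label{eq:ratio}
r_M=\frac{\wt p_M(\btheta|\data)}{p(\btheta|\data)}=\frac{Z_1}{Z_M}\,p^{M-1}(\btheta),
\qquad \E[r_M]=1.
\end{equation}
This is all that the main proof needs from the model.

\section{Fusion of Gaussian estimators}\label{sec:gauss}

In a linear Gaussian model with positive definite information matrix $\mathbf{H}$ and maximum likelihood estimate $\hat{\btheta}$,
\begin{equation}\label{eq:gausslik}
\ell(\btheta)\propto\exp\Big(-\tfrac12(\btheta-\hat{\btheta})^\top\mathbf{H}(\btheta-\hat{\btheta})\Big).
\end{equation}
Take the prior $\mathcal{N}(\btheta_0,q_0\mathbf{I})$. By \eqref{eq:CIP}, CIP is Gaussian with precision and mean
\begin{equation}
\mathbf{\Lambda}_M=\mathbf{H}+\frac{M}{q_0}\mathbf{I},\qquad
\boldsymbol{\mu}_M=\mathbf{\Lambda}_M^{-1}\Big(\mathbf{H}\hat{\btheta}+\frac{M}{q_0}\btheta_0\Big),
\end{equation}
and CIL is the case $M=1$.

The function $p^2(\btheta|\data)/\wt p_M(\btheta|\data)$ is integrable exactly when $2\mathbf{\Lambda}_1-\mathbf{\Lambda}_M=\mathbf{H}-\frac{M-2}{q_0}\mathbf{I}$ is positive definite. Thus, even in this model, the $\chi^2$ divergence is infinite for all large $M$. Our proof accommodates this by never subtracting one divergence from another.

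\section{Convergence analysis of CIL and CIP}\label{sec:analysis}

For a convex function $f:(0,\infty)\to\mathbb{R}$ with $f(1)=0$, we measure the discrepancy between the two rules by
\begin{equation}\label{eq:d}
d_M=\E[f(r_M)].
\end{equation}
Since $f$ lies above a line through $(1,0)$ and $\E[r_M]=1$, this is well defined in $[0,\infty]$. The two divergences considered in \cite{wu} are
\begin{align}
\KL_M&=\int_S p(\btheta|\data)\log\frac{p(\btheta|\data)}{\wt p_M(\btheta|\data)}\,d\btheta=\E[-\log r_M],\\
\chi^2_M&=\int_S \frac{p^2(\btheta|\data)}{\wt p_M(\btheta|\data)}\,d\btheta-1=\E[1/r_M-1].
\end{align}
They are the cases $f(x)=-\log x$ and $f(x)=1/x-1$. As $f$ varies, \eqref{eq:d} runs through all $f$-divergences \cite{ali} between CIL and CIP, in either order, because exchanging the arguments replaces $f(x)$ by the convex function $xf(1/x)$.

We number the results as in \cite{wu}. The first is a companion to the main theorem and is not used in its proof. In \cite{wu} it is justified, beyond the Gaussian case, by treating a non-informative prior as a constant. Passing to the limit requires hypotheses, as Section~\ref{sec:counter} shows, so we supply them.

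\begin{thm}\label{thm:q}
Fix $M\geq1$ and suppose that $0<\int\ell\,d\btheta<\infty$. Let the prior be proportional to a function $h=h_{q_0}$, where $0\leq h\leq B$ for a constant $B$, and $h\to1$ pointwise as $q_0\to\infty$. Then
\[
\lim_{q_0\to\infty}d_M=0,
\]
provided that some fixed function $G\geq0$ with $\int\ell G\,d\btheta<\infty$ satisfies
\begin{equation}\label{eq:dom}
h\,|f(\gamma h^{M-1})|\leq G\quad\text{on }S
\end{equation}
for all $\gamma\in[\frac12,2]$ and all large $q_0$. For KL, such a $G$ always exists. For $\chi^2$, it exists if $M\leq2$, and for every $M$ in the model of Section~\ref{sec:gauss}.
\end{thm}
\begin{proof}
See Appendix~\ref{ap:q}.
\end{proof}

\begin{thm}[Main theorem]\label{thm:M}
Let the prior and the likelihood be arbitrary, and let $M\geq1$ be such that the CIP densities for $M$ and $M+1$ agents exist. Then, for every convex $f$ as above,
\[
d_{M+1}\geq d_M\quad\text{in }[0,\infty].
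\]
In particular, $\KL_{M+1}\geq\KL_M$ and $\chi^2_{M+1}\geq\chi^2_M$.
\end{thm}
\begin{proof}
See Appendix~\ref{ap:M}.
\end{proof}

The hypothesis on the prior in Theorem~\ref{thm:q} holds for any scale family $p(\btheta)\propto g((\btheta-\btheta_0)/\sqrt{q_0})$ in which the density $g$ is bounded, and is continuous and positive at the origin. Gaussian, Laplace, Student and centered uniform priors are of this kind.

The last sentence of Theorem~\ref{thm:M} is the full statement of \cite[Theorem~2]{wu}. The same proof covers total variation, Hellinger distance and reverse KL. It compares with the earlier arguments as follows.

\noindent\textbf{Log-convexity of moments.}
The proof in \cite[Appendices~C and~D]{wu} needs a moment formula for each divergence, a convexity lemma, a reduction to $M=1$, and a different inequality for each base case. None of these steps occurs in ours.

\noindent\textbf{Geometric means.}
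To apply \cite{heskes,korba}, one writes $\wt p_M\propto \wt p_1^{\,1/M}\wt p_{M+1}^{\,1-1/M}$, bounds the normalizing constant by Jensen's inequality, and expands the logarithm. This is short, and it gives $\KL_M\leq(1-1/M)\KL_{M+1}$, with a factor that Theorem~\ref{thm:M} does not assert. It needs a further concavity step to reach $\chi^2$. Our proof estimates no normalizing constant and has no step specific to a divergence.

\noindent\textbf{Convex order.}
To apply \cite{mop,karlin,ohlin}, one first verifies an ordering of partial sums, or a single crossing of distribution functions. A comparison theorem then converts this into an inequality for convex functions. Our proof compares the integrands at each $\btheta$, so it needs neither distribution functions nor a comparison theorem.

\section{Examples}\label{sec:examples}

We give $(1)$ a classification problem that displays the mechanism of the main proof, and $(2)$ three scalar estimation problems that explain the hypotheses of Theorem~\ref{thm:q}.

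\subsection{Fusion of class probabilities}

Take three classes with prior $(\frac18,\frac38,\frac48)$ and likelihood proportional to $(12,4,3)$. The exact posterior is uniform, and
\[
r_2=\Big(\frac38,\frac98,\frac32\Big),\qquad
r_3=\Big(\frac3{26},\frac{27}{26},\frac{24}{13}\Big).
\]
A third agent moves the middle ratio \emph{closer} to its ideal value $1$, so the error does not grow class by class. However, $u=(\frac4{13},\frac{12}{13},\frac{16}{13})$ and $c=\frac{39}{32}$ give $r_2=cu$ and $r_3=cu^2$. All three ratios move away from $c$. This is why the proof takes the tangent at $c$ and not at $1$.

\subsection{Estimation with priors of growing variance}\label{sec:counter}

In each example, $\theta\in\mathbb{R}$ and the prior has variance $q_0\to\infty$, yet a divergence fails to vanish.

\emph{A prior that does not flatten.} Let $\ell(\theta)\propto e^{-\theta^2/2}$, and take the prior $\frac12\mathcal{N}(0,1)+\frac12\mathcal{N}(0,2q_0-1)$ with $q_0\geq1$. By dominated convergence, the CIL and CIP densities tend pointwise to those of $\mathcal{N}(0,\frac12)$ and $\mathcal{N}(0,\frac1{M+1})$. Fatou's lemma, applied to the nonnegative integrand $p(\theta|\data)(r_M-1-\log r_M)$, gives $\liminf\KL_M>0$ for $M\geq2$.

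\emph{A likelihood that is not integrable.} Let $\ell$ be constant and take the prior $\mathcal{N}(0,q_0)$. The two rules give $\mathcal{N}(0,q_0)$ and $\mathcal{N}(0,q_0/M)$. Hence $\KL_M=\frac12(M-1-\log M)$ for every $q_0$.

\emph{A failure of \eqref{eq:dom}.} Let $\ell(\theta)\propto e^{-|\theta|}$ and take the prior $\mathcal{N}(0,q_0)$. For $M\geq3$ and every $q_0$,
\[
1+\chi^2_M=\frac{Z_M}{Z_1^2}\int\ell(\theta)\,p^{2-M}(\theta)\,d\theta=\infty.
\]

Theorem~\ref{thm:M} applies in all three examples.

\section{Conclusions}\label{sec:conclusions}

We have given a short proof that sharing a fixed dataset among more agents cannot bring the product of their posteriors closer to the exact posterior. An additional agent pushes the ratio of the two densities away from a constant and leaves its mean equal to one, so no convex average of that ratio can decrease. This proves the KL and $\chi^2$ statements of \cite{wu} together, and their analogue for every $f$-divergence. The monotonicity requires only that the fused densities exist, whereas the limit for non-informative priors needs further conditions.

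\appendices

\section{Proof of Theorem \ref{thm:q}}\label{ap:q}

For each $k\geq1$, dominated convergence gives $I_k=\int\ell h^k\,d\btheta\to\int\ell\,d\btheta$. By \eqref{eq:ratio}, $r_M=\gamma h^{M-1}$ with $\gamma=I_1/I_M\to1$, and so
\[
d_M=\frac1{I_1}\int_S \ell\,h\,f(\gamma h^{M-1})\,d\btheta.
\]
Extend the integrand by zero outside $S$. It tends to zero pointwise, because $f$ is continuous and $f(1)=0$. For large $q_0$ it is dominated by $\ell G$. Hence $d_M\to0$.

For KL, the left side of \eqref{eq:dom} is at most the constant $B\log2+(M-1)\sup_{0<x\leq B}x|\log x|$. For $\chi^2$, it is at most $B+2h^{2-M}$, which is bounded if $M\leq2$. In the Gaussian model, take $h=\exp(-\|\btheta-\btheta_0\|^2/(2q_0))$ and $B=1$, and choose $q_*>0$ so that $\mathbf{H}-(M/q_*)\mathbf{I}$ is positive definite. Then $G=1+2\exp(M\|\btheta-\btheta_0\|^2/(2q_*))$ satisfies \eqref{eq:dom} for $q_0\geq q_*$, and $\ell G$ is integrable by \eqref{eq:gausslik}. \hfill$\square$

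\section{Proof of Theorem \ref{thm:M}}\label{ap:M}

By \eqref{eq:ratio}, the function $u=r_{M+1}/r_M>0$ is proportional to $p(\btheta)$, and $r_M$ is proportional to $p^{M-1}(\btheta)$. Hence there is a constant $c>0$ with
\[
r_M=c\,u^{M-1},\qquad r_{M+1}=c\,u^{M}.
\]
Whether $u\geq1$ or $u\leq1$, the value $r_M$ lies between $c$ and $r_{M+1}$.

Let $s$ be the slope of a tangent (supporting) line of $f$ at $c$. The convex function $f(x)-sx$ has its minimum at $c$, so it does not decrease as $x$ moves away from $c$. Therefore, at every point of $S$,
\begin{equation}\label{eq:key}
f(r_M)-s\,r_M\;\leq\; f(r_{M+1})-s\,r_{M+1}.
\end{equation}
Both sides are bounded below by $f(c)-sc$, so we may take expectations. Since $\E[r_M]=\E[r_{M+1}]=1$, we obtain $d_M-s\leq d_{M+1}-s$. \hfill$\square$

\subsection{Illustration for the KL and $\chi^2$ divergences}

The proof above is complete, but its one use of convexity can also be checked by hand for the divergences of \cite{wu}. For KL and $\chi^2$, the function $f(x)-sx$ is, respectively,
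\[
\frac{x}{c}-\log x\qquad\text{and}\qquad\frac{x}{c^2}+\frac1x-1.
\]
The derivatives are $1/c-1/x$ and $1/c^2-1/x^2$, and both have the sign of $x-c$.

\end{document}
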